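# Convergence Rates for Blockwise Stationarity in Networked Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a smooth nonconvex objective that is a sum of local terms on a bounded-degree graph with $n$ nodes. Standard theory needs order $n/\epsilon^2$ gradient evaluations to make the expected gradient norm at each node at most $\epsilon$. We determine when the factor $n$ can be removed. On every graph, the worst-case squared gradient of gradient descent at a node equals, up to constants, the reciprocal of the random walk's Green function at that node. Gradient descent therefore has a size-free rate exactly on recurrent graphs. On transient graphs, no method that moves in the span of its gradients has one. A blockwise dead zone removes the obstruction on $d$-dimensional grids. It needs $O(\epsilon^{-(d+2)})$ evaluations, which we prove optimal among all randomized first-order algorithms. With stochastic gradients, the optimal exponent is $d+4$. Finally, a size-free query bound holds on all bounded-degree graphs, although exponential dependence on $1/\epsilon$ is then unavoidable.

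## 1 Introduction

Many learning problems attach parameters to the nodes of a network and couple only neighboring nodes. Examples include personalized learning across clients, estimation in Markov random fields, and phase synchronization. These objectives are often nonconvex, so the usual goal is a small gradient. Gradient descent finds a point with gradient norm $\epsilon$ in $O(\Delta/\epsilon^2)$ steps, where $\Delta$ is the initial suboptimality. This is optimal for general smooth functions (Carmon et al., 2020).

On a network, $\Delta$ is proportional to the number of nodes. The classical bound then says that the *average* node is nearly stationary after $O(\epsilon^{-2})$ steps. It guarantees the same for a *given* node only after order $n\epsilon^{-2}$ steps. A client who cares about its own model thus receives a guarantee that weakens whenever distant clients join the system.

The global analysis cannot show whether this loss is real, because it does not record where the objective decreases. Nor do the known oracle lower bounds answer the question, since they concern the norm of the whole gradient. This leaves the following problem: *Can a first-order method make each node nearly stationary at a rate independent of the size of the network, and what is the best such rate?*

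### 1.1 Main Contributions

We answer this question for sums of smooth node terms and smooth Lipschitz edge terms.

First, we find the worst-case rate of gradient descent for every graph, node, and horizon, up to factors depending only on the degree (Theorem 1). On three-dimensional grids, the classical $n\epsilon^{-2}$ bound is tight even for a single coordinate of a convex objective. Momentum, line search, and coordinatewise normalization also fail to give a size-free rate (Theorem 2).

Second, we analyze gradient descent with a blockwise dead zone (Theorem 3) and prove a lower bound for all randomized algorithms (Theorem 4). The two match on grids of every dimension, and they match up to logarithms when gradients are noisy.

Third, we give an algorithm whose number of queries is independent of $n$ on every bounded-degree graph (Theorem 5).

Our starting point is an idea of Zhou et al. (2023) from multi-agent reinforcement learning: analyze each agent through its own local potential function. We construct such potentials by reweighting the terms of the objective. For gradient descent, choosing the best weights is an electrical network problem, and its solution also yields the worst-case objective.

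### 1.2 Related Work

**Complexity of Finding Stationary Points.** The optimal complexities for the full gradient norm are $\Delta\epsilon^{-2}$ with exact gradients and $\Delta\sigma^2\epsilon^{-4}$ with noisy gradients (Ghadimi and Lan, 2013; Carmon et al., 2020; Arjevani et al., 2023). Sums of local terms have been studied at least since Griewank and Toint (1982). To our knowledge, the global bounds with $\Delta\asymp n$ were the best oracle bounds available for our problem.

**Local Potential Functions.** Zhou et al. (2023) bound each agent's time-averaged Nash gap in networked Markov potential games. Their local potentials are part of the model, and an assumed decay property controls distant agents up to an error floor. We adopt their proof strategy and their order of averaging and maximizing, but make no decay assumption.

Babichenko and Tamuz (2016) use a distance-discounted potential to bound the number of better-response moves of a player on slowly growing graphs. Our proof of Theorem 3 is a continuous counterpart of their argument. Hutchcroft et al. (2026) obtain size-free bounds on average inefficiency in coordination games. Balliu et al. (2025) solve discrete local potential problems in polylogarithmically many communication rounds, with the local terms given explicitly.

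**Extended Dissipative Systems.** The closest antecedent of Theorem 1 is the work of Gallay and Slijepčević (2001, 2015) on formally gradient partial differential equations. Their local energy estimates give relaxation in dimensions one and two, on the same $\sqrt T$ and $\log T$ scales that appear below. They also give counterexamples in higher dimensions. Holley and Stroock (1977) use a related argument for Glauber dynamics in dimensions one and two. The special role of dimension two is due to these works. Theorem 1 adds a two-sided rate for the discrete algorithm on arbitrary graphs.

**Dry Friction.** Soft-thresholded gradient steps arise from dry friction and are known in optimization (Adly and Attouch, 2020). Our contribution is the size-free guarantee for the blockwise rule and its optimality.

## 2 Problem Description

**Network Structure.** Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and maximum degree at most $D$. Put $L=D+1$. Write $B(o,r)$ for the ball of radius $r$ around node $o$, and let $n(r)=\max_o|B(o,r)|$. Constants in asymptotic notation may depend on $D$.

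**Objective.** Node $v$ holds a block $x_v\in\mathbb R^{k_v}$ of arbitrary dimension. The objective is
$$
f(x)=\sum_{v\in V}f_v(x_v)+\sum_{uv\in E}f_{uv}(x_u,x_v).
$$
We write $\nabla_vf$ for its gradient in block $v$. All norms are Euclidean, and iterative methods start at $x^0=0$.

**Oracle.** An algorithm knows $G$ and the block dimensions. A query at $x$ returns $f(x)$ and $\nabla f(x)$. In the stochastic model, the gradient is replaced by a fresh unbiased estimate whose mean squared error in each block is at most $\sigma^2$.

**Capacity.** For $h:V\to\mathbb R$, define
$$
\mathcal E(h)=\sum_{uv\in E}(h_u-h_v)^2,\qquad (\mathcal Lh)_v=\sum_{u\sim v}(h_v-h_u).
$$
The capacity of $o$ at horizon $T\ge1$ is
$$
\operatorname{Cap}_T(o)=\min_{h:\,h_o=1}\Big\{\mathcal E(h)+\frac1T\sum_vh_v^2\Big\}.
$$
Truncation shows that the minimizer takes values in $[0,1]$. Its optimality condition is
$$
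\mathcal Lh+h/T=\operatorname{Cap}_T(o)\,\mathbf 1_o. \tag{1}
$$
Let $p_t=e^{-t\mathcal L}$ be the transition kernel of the continuous-time random walk. Then (1) identifies the reciprocal capacity as a Green function:
$$
\frac1{\operatorname{Cap}_T(o)}=\int_0^\infty e^{-t/T}p_t(o,o)\,dt. \tag{2}
$$

We also use the effective conductance $\mathcal C_R(o)$. It is the minimum of $\mathcal E(h)$ subject to $h_o=1$ and $h_v=0$ whenever $\operatorname{dist}(o,v)\ge R$. An infinite graph is recurrent exactly when $\mathcal C_R(o)\to0$. On $\mathbb Z^d$, this conductance has order $1/R$, $1/\log R$, and $1$ for $d=1$, $d=2$, and $d\ge3$, respectively (Lyons and Peres, 2016, Chapter 2).

## 3 Blockwise Stationarity

**Definition 1.** A random point $\hat x$ is *blockwise $\epsilon$-stationary* if
$$
\max_{v\in V}\ \mathbb E\|\nabla_vf(\hat x)\|\le\epsilon.
$$

One output distribution must serve all nodes. For a uniformly chosen iterate, the definition asks that every node have a small time-averaged gradient.

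The order of the maximum and the expectation matters. The chain function of Carmon et al. (2020) is a sum of bounded local terms on a path. Gradient descent activates at most one new coordinate of this function per step, and some partial derivative stays large until the last coordinate is reached. Definition 1 tolerates such a moving disturbance, provided that it does not keep affecting the same node.

### 3.1 An Example

In personalized learning, client $v$ has a model $x_v$ and a smooth nonnegative loss $f_v$. Related clients are coupled by a robust penalty such as
$$
f_{uv}(x_u,x_v)=\tfrac12\Big(\sqrt{1+\|x_u-x_v\|^2}-1\Big).
$$
Here $\nabla_vf$ is the gradient of client $v$'s own regularized loss. Blockwise stationarity gives each client an individual guarantee.

## 4 Algorithm Design

### 4.1 Gradient Descent

The baseline is
$$
x^{t+1}=x^t-\nabla f(x^t)/L.
$$
For $Z\subseteq V$, *gradient descent with $Z$ frozen* keeps the blocks in $Z$ at zero and updates the others by this rule.

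### 4.2 Dead-Zone Descent

Many distant nodes, each moving slowly, can together sustain a large gradient at one node. The next method suppresses this motion. It needs no knowledge of the graph beyond $D$.

**Algorithm 1: Dead-Zone Descent**

1. Input an accuracy $\epsilon$ and a horizon $T$. Set $\tau=\epsilon/3$.
2. For $t=0,\dots,T-1$, obtain the gradient at $x^t$, or an estimate of it, denoted $\hat g^t$. Update every block by
$$
x_v^{t+1}=x_v^t-\frac1L\Big(1-\frac{\tau}{\|\hat g_v^t\|}\Big)_+\hat g_v^t,
$$
with no move if $\hat g_v^t=0$.
3. Return a uniformly chosen point among $x^0,\dots,x^{T-1}$.

### 4.3 Reweighted Freezing

For general graphs, we use a centralized method. It combines the shifting technique of Baker (1994) with Hedge (Freund and Schapire, 1997). Hedge emphasizes the nodes that have been poorly served, and freezing separates regions of very different weight.

**Algorithm 2: Reweighted Freezing**

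1. Set $K=\lceil20L/\epsilon\rceil$, $S=\lceil64L^2(2D)^K/\epsilon^2\rceil$, and $J=\lceil50L^2\log n/\epsilon^2\rceil$. Initialize Hedge on $V$.
2. In each of $J$ rounds:
   - From the current Hedge distribution $p$, compute $\omega_v=\sum_up_u(2D)^{-\operatorname{dist}(u,v)}$.
   - Partition $V$ into $K$ possibly empty classes according to $\lfloor\log_{2D}\omega_v\rfloor\bmod K$. Let $Z$ be a class of least $p$-mass.
   - Run $S$ steps of gradient descent from zero with $Z$ frozen.
   - Give Hedge the gains $G_v(Z)=S^{-1}\sum_{t<S}\|\nabla_vf(x^t)\|$.
3. Return a uniformly chosen iterate $x^t$, $t<S$, from a uniformly chosen round.

## 5 Algorithm Analysis

### 5.1 Assumptions

**Assumption 1.** Every node term and edge term has a $1$-Lipschitz gradient.

**Assumption 2.** Every term is nonnegative and is at most $1$ at the origin.

These are the usual smoothness and initial-gap conditions, imposed term by term. They imply that $f$ is $L$-smooth with initial gap at most $Ln$.

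**Assumption 3.** Every edge term satisfies $\|\nabla_uf_{uv}\|\le1$ and $\|\nabla_vf_{uv}\|\le1$.

This bounds the influence of one neighbor. It holds for robust penalties, and it holds for any bounded smooth coupling after rescaling. Node terms need not be Lipschitz. Other constants in the three assumptions can be handled by rescaling $f$ and $\epsilon$.

Let $\mathcal F(G)$ be the class of objectives satisfying these assumptions. Let $\mathsf T_G(\epsilon)$ be the least number of queries with which a randomized algorithm can return a blockwise $\epsilon$-stationary point for every $f\in\mathcal F(G)$. Define $\mathsf T_G^\sigma(\epsilon)$ in the same way for the stochastic oracle. Throughout, $\epsilon\le1$.

### 5.2 Results

We begin with the exact rate of gradient descent.

**Theorem 1.** *Fix a graph $G$, a node $o$, and an integer $T\ge1$. For every $f\in\mathcal F(G)$, gradient descent satisfies*
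$$
\frac1T\sum_{t<T}\|\nabla_of(x^t)\|^2\le4L^2\operatorname{Cap}_T(o).
$$
*Conversely, there is a convex $f\in\mathcal F(G)$ with scalar blocks such that gradient descent, with any step sizes in $[0,1]$, satisfies*
$$
|\nabla_of(x^t)|^2\ge\frac{\operatorname{Cap}_T(o)}{8L}\qquad\text{for all }t\le T.
$$

The lower bound covers the best iterate as well as the average. The next theorem extends the obstruction to two large families of methods.

A *span method* chooses $x^t$ in the span of $\nabla f(x^0),\dots,\nabla f(x^{t-1})$ and outputs one of its iterates. Examples are heavy-ball and accelerated methods, nonlinear conjugate gradients, and L-BFGS with scalar initialization, under any line search.

A *scale-free coordinatewise method* sets
$$
x_v^{t+1}=\Psi_t\big(\nabla_vf(x^0),\dots,\nabla_vf(x^t)\big),
$$
where $\Psi_t$ is unchanged when all its arguments are multiplied by the same positive number. Examples are sign descent, and AdaGrad and Adam with the stabilizing constant set to zero.

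**Theorem 2.** *Suppose some node is at distance $R\ge1$ from $o$. Each of the following holds for some convex $f\in\mathcal F(G)$ with scalar blocks.*

*(a) Every span method has $|\nabla_of(x^t)|^2\ge\mathcal C_R(o)/(8L)$ for all $t\le R$.*

*(b) Every scale-free coordinatewise method has $|\nabla_of(x^t)|=1/4$ for all $t<R$.*

**Corollary 1.** *Let $\Gamma$ be an infinite connected graph of bounded degree, and fix $o\in\Gamma$. Under gradient descent, $T^{-1}\sum_{t<T}\|\nabla_of(x^t)\|^2$ tends to zero uniformly over finite connected subgraphs $G\ni o$ and $f\in\mathcal F(G)$ if and only if $\Gamma$ is recurrent. If $\Gamma$ is transient, no span method has this property.*

Dead-zone descent is governed by volume instead of capacity. Define
$$
W_\epsilon=\max_o\sum_v\exp\Big(-\frac{\epsilon\operatorname{dist}(o,v)}{6D}\Big).
$$

**Theorem 3.** *With exact gradients and $T\ge64L^2W_\epsilon/\epsilon^2$, Algorithm 1 satisfies*
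$$
\max_v\mathbb E\|\nabla_vf(\hat x)\|^2\le\epsilon^2.
$$
*For $\sigma\ge\epsilon$, the same guarantee can be attained with $O\big(\sigma^2\epsilon^{-4}W_\epsilon\log(2W_\epsilon)\big)$ stochastic queries.*

Since $W_\epsilon\le n$, the exact-gradient bound is never worse in order than the classical one. It is independent of $n$ on every family of graphs with uniformly subexponential growth. The next theorem shows that every algorithm must pay for the volume at radius of order $1/\epsilon$.

**Theorem 4.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds. For any $G$ and $\epsilon\le\epsilon_0$, put $m=n(\lfloor1/(640\epsilon)\rfloor)$. Then*
$$
\mathsf T_G(\epsilon)\ge\frac{cm}{\epsilon^2},
\qquad
\mathsf T_G^\sigma(\epsilon)\ge\frac{cm\sigma^2}{\epsilon^4\log(m/\epsilon)}\quad\text{for }\sigma\ge\epsilon.
$$

Together, these results determine the complexity on grids.

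**Corollary 2.** *On the grid $\{1,\dots,N\}^d$ with $n=N^d$, for $\epsilon$ below a constant depending on $d$, the worst-case numbers of queries are as follows.*

| Dimension | Gradient descent | Optimal, attained by Algorithm 1 |
|---|---|---|
| $d=1$ | $\Theta(\min\{n\epsilon^{-2},\epsilon^{-4}\})$ | $\Theta(\min\{n\epsilon^{-2},\epsilon^{-3}\})$ |
| $d=2$ | $\min\{\Theta(n\epsilon^{-2}),e^{\Theta(\epsilon^{-2})}\}$ | $\Theta(\min\{n\epsilon^{-2},\epsilon^{-4}\})$ |
| $d\ge3$ | $\Theta(n\epsilon^{-2})$ | $\Theta(\min\{n\epsilon^{-2},\epsilon^{-(d+2)}\})$ |

*For $\sigma\ge\epsilon$, the stochastic complexity is $\sigma^2\epsilon^{-4}\min\{n,\epsilon^{-d}\}$ up to factors logarithmic in $1/\epsilon$.*

Our last theorem needs no growth condition.

**Theorem 5.** *On every graph, Algorithm 2 returns a blockwise $\epsilon$-stationary point using $e^{O(1/\epsilon)}\log n$ queries. It can also be implemented with $\exp\exp\exp(O(1/\epsilon))$ queries, independently of $n$.*

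On large binary trees, Theorem 4 gives a lower bound of $e^{\Omega(1/\epsilon)}$. Size-free query complexity is therefore always possible, but it cannot always be polynomial in $1/\epsilon$.

### 5.3 Proof Sketch

**Analysis of the Algorithms.** We weight the terms of $f$ so that the weights fade away from $o$. The change in this local potential consists of a descent term and an error caused by unequal weights. For gradient descent, the descent is quadratic in the gradient and the error is linear. Completing the square leaves the Dirichlet energy of the square root of the weights. A dead zone makes the descent at least linear in the distance moved, so it absorbs the entire error when the weights decay at rate $O(\epsilon)$.

**Analysis of the Hard Instances.** For Theorems 1 and 2(a), we use the electrical potential to write a linear function as a sum of local linear forms. Each edge form is constant along the gradient direction, and each node form decreases slowly or not at all. The forms can then be truncated from below without affecting the trajectory near $o$.

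For Theorem 4, we couple the nodes of a ball so that they jointly push one variable at the center. Moving this variable switches on an arbitrary smooth function whose gap is proportional to the volume of the ball. An algorithm must either solve that instance or leave gradients of order $1/r$ in a ball of radius $r$.

## 6 Conclusion

Local potentials give sharp per-node guarantees in networked optimization. Gradient descent is governed by random-walk capacity, while the optimal method on grids is governed by the volume of a ball of radius about $1/\epsilon$.

Two questions remain. On arbitrary bounded-degree graphs, our size-free upper bound is triply exponential and our lower bound is singly exponential. Also, Theorem 4 uses one block of large dimension, as the classical lower bounds do. The optimal rate when all blocks are scalar may be smaller.

# Appendices

## A Proof of Theorem 1

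### A.1 Upper Bound

For weights $w_v\ge0$, define the local potential
$$
\Phi_w(x)=\sum_vw_vf_v(x_v)+\sum_{uv\in E}\min\{w_u,w_v\}f_{uv}(x_u,x_v).
$$
Assumption 2 gives $\Phi_w\ge0$ and $\Phi_w(0)\le L\sum_vw_v$.

**Lemma 1.** *Let $b_v=\sum_{u\sim v}(w_v-w_u)_+$. For all $x$ and $\delta$,*
$$
\Phi_w(x+\delta)-\Phi_w(x)\le\sum_v\Big[w_v\langle\nabla_vf(x),\delta_v\rangle+\frac L2w_v\|\delta_v\|^2+b_v\|\delta_v\|\Big].
$$

*Proof.* Apply the smoothness inequality to each term. At most $L$ terms involve $v$, and each has weight at most $w_v$. This gives the quadratic part. For the linear part,
$$
\nabla_v\Phi_w=w_v\nabla_vf-\sum_{u\sim v}(w_v-w_u)_+\nabla_vf_{uv}.
$$
The last sum has norm at most $b_v$ by Assumption 3. ∎

Take $h\ge0$ with $h_o=1$, and set $w_v=h_v^2$. With $a_v=\sum_{u\sim v}(h_v-h_u)_+$, we have
$$
b_v\le2h_va_v,\qquad\sum_va_v^2\le D\,\mathcal E(h).
$$
Write $g_v=\nabla_vf(x^t)$. For $\delta_v=-g_v/L$, the summand in Lemma 1 is at most
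$$
\frac1L\Big(-\frac12h_v^2\|g_v\|^2+2h_va_v\|g_v\|\Big)
\le\frac1L\Big(-\frac14h_v^2\|g_v\|^2+4a_v^2\Big).
$$
Sum over nodes and iterations, and keep only the descent term at $o$. This gives
$$
\frac1T\sum_{t<T}\|\nabla_of(x^t)\|^2\le\frac{4L^2}T\sum_vh_v^2+16D\,\mathcal E(h). \tag{3}
$$
Since $16D\le4L^2$, minimizing over $h$ proves the upper bound. The derivation of (3) uses the update rule only at nodes where $h_v>0$.

### A.2 Lower Bound

**Lemma 2.** *Suppose $h:V\to[0,1]$ satisfies $h_o=1$ and $\mathcal Lh=\kappa\mathbf 1_o-q$, where $\kappa>0$, $q\ge0$, and $q_o\le1$. There are a vector $g\in\mathbb R^V$ and linear forms $\ell_v(x_v)$ and $\ell_{uv}(x_u,x_v)$, each of norm at most one, such that*
$$
\sum_v\ell_v(x)+\sum_{uv\in E}\ell_{uv}(x)=\langle g,x\rangle,
$$
$$
\ell_{uv}(g)=0,\qquad 0\le\ell_v(g)\le\frac{q_v}{4L},\qquad g_o^2\ge\frac\kappa{8L}.
$$
*Moreover, $\ell_v\equiv0$ whenever $q_v=0$.*

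*Proof.* Define
$$
\phi_v=4h_v-h_v^2,\qquad
\gamma_v=\Big(\sum_{u\sim v}(h_v-h_u)^2+2\kappa\mathbf 1\{v=o\}\Big)^{1/2}.
$$
Summing the identity $\phi_v-\phi_u=(4-2h_v)(h_v-h_u)+(h_v-h_u)^2$ over $u\sim v$ gives
$$
\gamma_v^2=(\mathcal L\phi)_v+(4-2h_v)q_v. \tag{4}
$$

Let $\lambda=1/(4\sqrt L)$ and $g=\lambda\gamma$. Set
$$
\ell_{uv}(x)=\lambda(\phi_u-\phi_v)\Big(\frac{x_u}{\gamma_u}-\frac{x_v}{\gamma_v}\Big),
\qquad
\ell_v(x)=\lambda(4-2h_v)q_v\frac{x_v}{\gamma_v}.
$$
We check that these forms are well defined and bounded.

- On an edge, $|\phi_u-\phi_v|\le4|h_u-h_v|\le4\min\{\gamma_u,\gamma_v\}$.
- For $v\ne o$, we have $q_v=-(\mathcal Lh)_v\le\sqrt D\,\gamma_v$.
- Since $\sum_vq_v=\kappa$, we have $q_o\le\min\{1,\kappa\}\le\gamma_o$.

A denominator therefore vanishes only when the corresponding prefactor does, and in that case we set the form to zero. Edge forms have norm at most $4\sqrt2\lambda\le1$. Node forms have norm at most $4\sqrt D\lambda\le1$.

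By (4), the total coefficient of $x_v$ is $g_v$. Direct substitution gives $\ell_{uv}(g)=0$, $\ell_v(g)=\lambda^2(4-2h_v)q_v$, and $g_o^2\ge2\lambda^2\kappa$. ∎

Define
$$
\rho(a)=\int_{-\infty}^a\min\{1,(s+3/2)_+\}\,ds.
$$
This function is convex, nonnegative, $1$-Lipschitz, and $1$-smooth. It satisfies $\rho(0)=1$ and $\rho'=1$ on $[-1/2,\infty)$. Hence
$$
f(x)=\sum_v\rho(\ell_v(x))+\sum_{uv\in E}\rho(\ell_{uv}(x)) \tag{5}
$$
is a convex member of $\mathcal F(G)$.

By (1), Lemma 2 applies with $\kappa=\operatorname{Cap}_T(o)$ and $q=h/T$. At $x=-sg$ with $0\le s\le T$, every edge form is zero and every node form is at least $-1/(4L)$. Thus $\nabla f=g$ on this entire segment. With step sizes in $[0,1]$, gradient descent stays on the segment through time $T$. The bound on $g_o^2$ completes the proof. ∎

## B Proof of Theorem 2

**(a)** Let $h$ attain $\mathcal C_R(o)$. It takes values in $[0,1]$ and is harmonic at distances strictly between $0$ and $R$ from $o$. Thus
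$$
\mathcal Lh=\mathcal C_R(o)\mathbf 1_o-q,
$$
where $q\ge0$ is supported at distance $R$. Use Lemma 2 and the objective (5).

We claim that $\nabla f(x^t)$ agrees with $g$ on $B(o,R-t)$ for $0\le t\le R$. This holds at $t=0$. Suppose it holds at all times before some $t\ge1$. By the span condition, $x^t$ agrees with a multiple of $g$ on $B(o,R-t+1)$. At any $v\in B(o,R-t)$, all incident edge forms then vanish, and $\ell_v\equiv0$. Hence $\nabla_vf(x^t)=g_v$. Taking $v=o$ proves (a).

**(b)** Take a shortest path $o=v_0,\dots,v_R$, and set
$$
f(x)=\sum_{i=0}^{R-1}\rho\big(a_i(x_{v_i}-x_{v_{i+1}})\big),\qquad a_i=\frac14+\frac i{4R}.
$$
This objective is convex and belongs to $\mathcal F(G)$. At the origin, its partial derivative is $1/4$ at $v_0$ and $1/(4R)$ at $v_1,\dots,v_{R-1}$.

We claim that at time $t<R$, the coordinates at $v_0,\dots,v_{R-t}$ are equal. This holds at $t=0$. If it holds through time $t$, then each of $v_0,\dots,v_{R-t-1}$ has seen a constant positive derivative. All these coordinates therefore move to $\Psi_t(1,\dots,1)$, which proves the claim. In particular, the derivative at $o$ remains $1/4$ for $t<R$. ∎

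## C Proof of Theorem 3

Fix $o$, and write $W=W_\epsilon$. Choose
$$
w_v=\exp\big(-\tau\operatorname{dist}(o,v)/(2D)\big).
$$
Then $w_o=1$, $\sum_vw_v\le W$, and $b_v\le\tau w_v/2$.

At a given iteration, define
$$
\xi_v=\hat g_v-\nabla_vf,\qquad s_v=(\|\hat g_v\|-\tau)_+,\qquad\zeta_v=(\|\xi_v\|-\tau/2)_+.
$$
The step satisfies $\|\delta_v\|=s_v/L$ and
$$
\langle\nabla_vf,\delta_v\rangle\le\frac{-s_v(s_v+\tau)+s_v\|\xi_v\|}{L}.
$$
The summand in Lemma 1 is consequently at most
$$
\frac{w_v}L\Big(-\frac{s_v^2}2+s_v\zeta_v\Big)\le\frac{w_v}L\Big(-\frac{s_v^2}4+\zeta_v^2\Big).
$$

Suppose $\mathbb E\zeta_v^2\le\beta$ at every node and iteration. Telescoping gives
$$
\frac1T\sum_{t<T}\mathbb E(s_o^t)^2\le\frac{4L^2W}T+4W\beta.
$$
Since $\|\nabla_of\|\le s_o+\zeta_o+3\tau/2$ and $W\ge1$, Minkowski's inequality yields
$$
\big(\mathbb E\|\nabla_of(\hat x)\|^2\big)^{1/2}\le\frac\epsilon2+2L\sqrt{W/T}+3\sqrt{W\beta}. \tag{6}
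$$
The second term is at most $\epsilon/4$. With exact gradients, $\beta=0$. The algorithm does not depend on $o$, so the bound holds at every node.

For stochastic gradients, we use the median-of-means selection rule described by Hsu and Sabato (2016). Form $k=\lceil\log_2W\rceil+3$ independent means, each of $\lceil(72\sigma/\epsilon)^2\rceil$ samples. In each block, select the mean that is the center of the smallest ball containing more than half of the means.

If more than half of the means are within $r$ of the true gradient, the selected ball has radius at most $2r$ and contains one of them. The selected mean is then within $3r$ of the true gradient. Chebyshev's inequality and a union bound over subsets give, conditionally on the past,
$$
\Pr(\|\xi_v\|>a)\le\Big(\frac{\epsilon}{12a}\Big)^k\qquad\text{for }a\ge\epsilon/6.
$$
Therefore
$$
\mathbb E\zeta_v^2\le\int_{\epsilon/6}^\infty2a\Big(\frac\epsilon{12a}\Big)^kda
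\le\frac{\epsilon^22^{-k}}{18}\le\frac{\epsilon^2}{144W}.
$$
The last term of (6) is at most $\epsilon/4$. Multiplying the number of samples per iteration by $T=\lceil64L^2W/\epsilon^2\rceil$ gives the stated query bound. ∎

## D Proof of Theorem 4

We use two published lower bounds. Both concern functions $F$, in arbitrary dimension, with $1$-Lipschitz gradient and $F(0)-\inf F\le\Delta$. The constant $c_0>0$ is absolute.

**Fact 1** (Carmon et al., 2020, Theorem 2 with $p=1$). *Suppose a randomized algorithm with access to values and gradients has, for every such $F$, probability at least $3/4$ of querying a point with $\|\nabla F\|\le\alpha$ within $T$ queries. Then $T\ge c_0\Delta/\alpha^2$.*

**Fact 2** (Arjevani et al., 2023, Theorem 3). *Suppose the oracle returns the exact value and an unbiased gradient estimate of variance at most $\sigma^2$. For $\alpha\le c_0\sqrt\Delta$, guaranteeing $\mathbb E\|\nabla F\|\le\alpha$ requires at least $c_0\Delta\sigma^2/\alpha^4$ queries.*

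### D.1 Construction

Assume $\epsilon\le1/640$. Put $r=\lfloor1/(640\epsilon)\rfloor$, and choose $o$ with $|B(o,r)|=m$. Fix a breadth-first spanning tree of this ball. Let $p(v)$ be the parent of $v$, and let $n_v$ be the size of the subtree rooted at $v$. Then
$$
n_o=m,\qquad\sum_vn_v\le(r+1)m. \tag{7}
$$

Let $F$ be any function as above with $\Delta=m/9$. After adding a constant, we may assume $F(0)=\Delta$ and $F\ge0$. Smoothness then gives $\|\nabla F\|^2\le2F$.

Define
$$
\mu(a)=\int_0^a\min\{1,(2-s)_+\}\,ds,\qquad\bar F=\Delta\,\mu(F/\Delta).
$$
Then $0\le\bar F\le\min\{F,3\Delta/2\}$ and $\bar F(0)=F(0)$. The gradient of $\bar F$ vanishes where $F\ge2\Delta$. It follows that $\|\nabla\bar F\|\le2\sqrt\Delta$ and that $\bar F$ is $5$-smooth.

Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Thus $|\chi'|\le3/2$, and $\chi'$ is $6$-Lipschitz. Let $H$ be the Huber function, equal to $a^2/2$ for $|a|\le1$ and $|a|-1/2$ otherwise.

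Give each node in the ball a scalar $z_v$, and write $s_v=z_v/n_v$. The block at $o$ also contains the argument $y$ of $F$. Define $f$ by
$$
10f=\sum_{v\ne o}H\big(n_v(s_v-s_{p(v)})\big)+\sum_vH(s_v-2)+Q(z_o,y),
$$
$$
Q(z_o,y)=F(y)-(1-\chi(s_o))\bar F(y).
$$
The sums run over the ball, and all other terms are zero.

We verify that $f\in\mathcal F(G)$. Before division by $10$:

- Each edge term is $H(z_v-(n_v/n_{p(v)})z_{p(v)})$. It is nonnegative and $2$-smooth, vanishes at zero, and has partial derivatives bounded by one.
- Each term $H(s_v-2)$ is nonnegative and $1$-smooth, and equals $3/2$ at zero.
- The function $Q$ is nonnegative and vanishes at zero. Its gradient is locally Lipschitz. Almost everywhere, its $zz$, $zy$, and $yy$ Hessian blocks have norms at most $1$, $1$, and $6$. Hence $Q$ is $7$-smooth.

The node term at $o$ is $(H(s_o-2)+Q)/10$, so all three assumptions hold.

### D.2 A Gradient Certificate

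**Lemma 3.** *At every point with $s_o\le1$,*
$$
\sum_vn_v\|\nabla_vf\|\ge m/40.
$$

*Proof.* Put $\psi_v=\min\{1,(2-s_v)_+\}$, so that $\psi_o=1$. Let $e$ be the direction with $z_v$-component $n_v\psi_v$ and zero $y$-component. We bound each contribution to $-\langle\nabla(10f),e\rangle$.

For $v\ne o$, let $a_v=n_v|\psi_v-\psi_{p(v)}|$. Since $\psi_v$ is a nonincreasing $1$-Lipschitz function of $s_v$, the edge above $v$ contributes at least
$$
\min\{a_v,a_v^2\}\ge a_v-1/4.
$$
The term $H(s_v-2)$ contributes $\psi_v^2\ge\psi_v-1/4$. The term $Q$ contributes
$$
-\chi'(s_o)\bar F(y)\ge-9\Delta/4=-m/4.
$$

The edge above $v$ lies on exactly $n_v$ of the paths from nodes to $o$. The triangle inequality along these paths gives
$$
\sum_{v\ne o}a_v\ge\sum_v(1-\psi_v).
$$
The total contribution is therefore at least $m-3m/4=m/4$. Since $\|e_v\|\le n_v$, the lemma follows. ∎

### D.3 Reduction

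Suppose an algorithm returns a blockwise $\epsilon$-stationary point after $T$ queries. Let $\hat y$ be the $y$-component of its output, and let $A$ be the event that the output has $s_o>1$. Lemma 3, Markov's inequality, and (7) give
$$
\Pr(A^c)\le40(r+1)\epsilon\le1/8.
$$
On $A$, we have $\nabla_yf=\nabla F(\hat y)/10$. Hence
$$
\mathbb E\big[\|\nabla F(\hat y)\|\mathbf 1_A\big]\le10\epsilon. \tag{8}
$$
In particular, $\|\nabla F(\hat y)\|\le80\epsilon$ with probability at least $3/4$.

One query to $F$ simulates one query to $f$. We use two more queries, one to normalize $F$ and one at $\hat y$. Fact 1 now gives
$$
T+2\ge\frac{c_0m}{9(80\epsilon)^2}.
$$
For sufficiently small $\epsilon_0$, this proves the first claim.

For the stochastic claim, note that $\nabla F$ enters $\nabla f$ only through
$$
\nabla_yf=\tfrac1{10}\big[1-(1-\chi(s_o))\mu'(F/\Delta)\big]\nabla F.
$$
The multiplier lies in $[0,1]$ and is known from the exact value of $F$. Substituting a stochastic gradient of $F$ therefore gives a valid stochastic oracle for $f$.

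Run the algorithm independently $j$ times. Return the first $\hat y$ for which the observable event $A$ occurs, or zero if it never occurs. By (8), the expected gradient norm is at most
$$
80\epsilon/7+8^{-j}\sqrt{2\Delta}.
$$
This is at most $13\epsilon$ for some $j=O(\log(m/\epsilon))$. The procedure uses at most $jT+2$ queries, so Fact 2 proves the second claim. ∎

## E Proof of Theorem 5

**The gains are bounded.** At a frozen node, $\|\nabla f_v(0)\|\le\sqrt2$, so $G_v(Z)\le\sqrt2+D$. At an unfrozen node, apply (3) with $o=v$ and $h=\mathbf 1_v$. This gives $G_v(Z)^2\le4L^2+16D^2$. Thus every gain lies in $[0,5L]$.

**Each round has small weighted gain.** The weights satisfy
$$
\omega_v\ge p_v,\qquad\sum_v\omega_v\le\sum_{j\ge0}D^j(2D)^{-j}=2.
$$
Neighboring weights differ by a factor of at most $2D$, so their levels $\lfloor\log_{2D}\omega_v\rfloor$ differ by at most one. A component $C$ of $G\setminus Z$ cannot cross a frozen level. Consequently,
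$$
\max_{v\in C}\omega_v\le(2D)^K\min_{v\in C}\omega_v.
$$

The components evolve separately. Each performs gradient descent on an $L$-smooth function with initial gap at most $L|C|$. The usual descent inequality and Jensen's inequality give
$$
\sum_{v\in C}G_v(Z)^2\le2L^2|C|/S.
$$
It follows that
$$
\sum_{v\notin Z}p_vG_v(Z)^2\le\frac{2L^2(2D)^K}{S}\sum_v\omega_v\le\frac{\epsilon^2}{16}.
$$
By Cauchy–Schwarz, the unfrozen nodes contribute at most $\epsilon/4$ to $\sum_vp_vG_v(Z)$. The frozen nodes contribute at most $5L/K\le\epsilon/4$.

**Hedge serves every node.** For gains in $[0,5L]$, Hedge with its standard tuning has average regret at most $5L\sqrt{\log n/(2J)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This is at most $\epsilon/2$. Every node therefore has average gain at most $\epsilon$, which is blockwise $\epsilon$-stationarity of the output. The number of queries is $JS=e^{O(1/\epsilon)}\log n$.

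**Removing the dependence on $n$.** By induction on $t$, both $x_v^t$ and $\nabla_vf(x^t)$ depend on the frozen set $Z$ only through $Z\cap B(v,t)$.

Color the nodes so that any two within distance $2S$ have different colors. Greedy coloring uses at most $L^{2S}$ colors. For every union of color classes, run $S$ steps with that union frozen, and store all iterates and gradients.

Now take any $Z$ and any $v$. The nodes of $B(v,S)$ have distinct colors, so some stored run has a frozen set that agrees with $Z$ on this ball. That run contains the iterates and gradients that node $v$ would have under $Z$. Algorithm 2 can thus be simulated exactly with no further queries. The total number of queries is at most
$$
S\,2^{L^{2S}}=\exp\exp\exp(O(1/\epsilon)).\qquad∎
$$

## F Proofs of the Corollaries

**Corollary 1.** Suppose $\Gamma$ is recurrent. For each $\delta>0$, there is a finitely supported $h$ with $h_o=1$ and $\mathcal E(h)\le\delta$. Restricting $h$ to any finite subgraph containing $o$ gives
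$$
\operatorname{Cap}_T(o)\le\delta+\|h\|^2/T.
$$
Theorem 1 then yields uniform convergence.

Suppose instead that $\Gamma$ is transient. Then $\inf_R\mathcal C_R(o)>0$. Apply Theorem 2(a) to the ball of radius $R\ge T$. Every span method, including gradient descent, has a gradient at $o$ bounded away from zero through time $T$, with a bound independent of $T$. ∎

**Corollary 2.** The continuous-time walk on the grid is a product of $d$ walks on a path. On a path with $N$ nodes, the return probability has order $\max\{(1+t)^{-1/2},1/N\}$, uniformly in the starting point. Hence
$$
p_t(o,o)\asymp(1+t)^{-d/2}+1/n.
$$
Substituting into (2) gives
$$
\frac1{\operatorname{Cap}_T(o)}\asymp\frac Tn+
\begin{cases}
\sqrt T,&d=1,\\
\log(1+T),&d=2,\\
1,&d\ge3.
\end{cases}
$$
By Theorem 1, the condition $\operatorname{Cap}_T(o)\lesssim\epsilon^2$ is necessary and sufficient, up to constants, for gradient descent to reach accuracy $\epsilon$ at $o$. This gives the gradient descent column.

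On the grid, both $W_\epsilon$ and $n(\lfloor1/(640\epsilon)\rfloor)$ have order $\min\{n,\epsilon^{-d}\}$. Theorems 3 and 4 give the remaining claims. ∎
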